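# An Exchange Proof for Restricted Robust Maximization over a Uniform Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the choice of $p$ out of $n$ items whose profits lie in given intervals, when at most $r$ profits may fall below their upper bounds. Yaman, Karaşan and Pınar showed that a choice with the smallest maximum regret can be found in $O(n^3)$ time. We give a short elementary proof of this theorem, for all $p$ and $r$ and arbitrary finite intervals. Total unimodularity, linear programming duality and the analysis of extreme points are all replaced by one observation: permuting three items cannot improve a best response of the adversary.

**Key words.** Uniform matroid, interval data, minmax regret, $r$-restricted robust deviation, exchange argument.

## 1 Introduction

The aim of this note is to give a simpler proof of the theorem of Yaman, Karaşan and Pınar [9] that the $r$-restricted robust deviation problem over a uniform matroid is solvable in $O(n^3)$ time. The problem joins two lines of work. Averbakh [2] proved that selecting $p$ items with interval data under the minmax regret criterion is a polynomial problem, and Conde [5] gave a faster algorithm. Bertsimas and Sim [3], working with the minmax criterion, bounded the number of coefficients that may deviate at once. In [9] this bound is imposed on the regret problem. Goerigk and Hartisch [7, Theorem 14] later obtained an $O(n^5)$ bound for the more general problem in which a prescribed number of items is selected from each of several disjoint groups.

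Both [9] and [7] start from a dualized formulation. In [9], the regret of a fixed solution is written as an integer program. Its matrix is shown to be totally unimodular by partitioning sets of columns, the integrality of the relaxation is deduced, and the strong duality theorem is applied. A second argument then confines two of the dual variables to $O(n^2)$ pairs of values. It divides the items into twelve classes and perturbs an extreme point in three different ways.

We obtain the minmax equality and the list of pairs in a single step. A response of the adversary divides the items into three classes. Permuting one item from each class of a best response gives five inequalities, and the required pair is read off from them. The only outside result used is that order statistics can be computed in linear time [4].

The bounding function and the enumeration scheme below are those of [9], which builds on [3, 5]. The principle that prices exist when no cyclic exchange is profitable is classical in network flows (see [1, Chapter 9]), and transportation problems with few destinations are studied in [8]. Moving variables between their bounds one at a time is familiar from the continuous knapsack problem [6]. What we add is the short proof that results from applying these ideas to the three classes.

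Section 2 fixes the notation. Section 3 contains the exchange argument, and Section 4 deduces the $O(n^3)$ bound. In Section 5 we recover the intermediate theorems of [9], one of them with a small correction. Section 6 concludes.

## 2 Background

Let $N=\{1,\dots,n\}$ and $F=\{x\in\{0,1\}^n:\sum_{i\in N}x_i=p\}$. The profit $c_i$ of item $i$ lies in $[l_i,u_i]$, and $w_i=u_i-l_i\ge 0$. For an integer $r$ with $1\le r\le n$, let $S(r)$ be the set of such profit vectors $c$ in which $c_i<u_i$ for at most $r$ items.

**Definition 1** The *$r$-restricted robust deviation* of $x\in F$ is

$$
d^r_x=\max_{c\in S(r)}\ \max_{y\in F}\ (c^Ty-c^Tx).
$$

Problem *$r$-RRD* asks for an $x\in F$ that minimizes $d^r_x$.

If $p=0$ or $p=n$, then $F$ has one element and there is nothing to solve. We therefore assume $1\le p\le n-1$ and put

$$
k=\min\{r,\,n-p\}\ge 1 .
$$

We write $L$, $U$ and $W$ for the sets of values taken by the $l_i$, the $u_i$ and the $w_i$. Running times count arithmetic operations and comparisons. By [4], the $p$-th smallest of $n$ numbers can be found in $O(n)$ time, and hence so can a set of $p$ smallest ones.

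## 3 Structural Results

Fix $x\in F$ throughout this section, and let

$$
b_i=w_ix_i\in W\cup\{0\},\qquad a_i=u_i-b_i\in L\cup U\qquad (i\in N).
$$

**Definition 2** A *response* is a partition $(Y,Z,R)$ of $N$ with $|Y|=p$ and $|Z|=k$, where $R$ may be empty. Its *value* is

$$
v(Y,Z,R)=\sum_{i\in Y}u_i+\sum_{i\in Z}b_i-u^Tx .
$$

The adversary selects the items of $Y$, lowers the profits of the items of $Z$, and leaves $R$ alone. The following is a form of Proposition 3 of [9].

**Proposition 1** The largest value of a response is $d^r_x$.

**Proof.** Let $y\in F$ have support $Y$. For $c\in S(r)$,

$$
c^Ty-c^Tx=\sum_{i\in Y}u_i+\sum_{i\in N}(u_i-c_i)(x_i-y_i)-u^Tx .
$$

The middle sum has at most $r$ nonzero terms. Its $i$-th term is at most $0$ for $i\in Y$ and at most $b_i$ for $i\notin Y$. Since $b\ge0$, it is at most $\sum_{i\in Z}b_i$ for some $k$-element set $Z\subseteq N\setminus Y$. Conversely, for any such $Z$ it equals $\sum_{i\in Z}b_i$ when $c_i=l_i$ on $Z$ and $c_i=u_i$ elsewhere. $\square$

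For real $\lambda$ and $\mu$, define

$$
g(x,\lambda,\mu)=p\lambda+k\mu+\sum_{i\in N}\max\{u_i-\lambda,\ w_ix_i-\mu,\ 0\}-u^Tx. \tag{1}
$$

**Definition 3** A pair $(\lambda,\mu)$ is *critical* if it satisfies at least two of the conditions

$$
\lambda\in U,\qquad \mu\in W\cup\{0\},\qquad \lambda-\mu\in L\cup U .
$$

**Theorem 1** For every $x\in F$ and all real $\lambda,\mu$ we have $d^r_x\le g(x,\lambda,\mu)$. For every $x\in F$, equality holds at some critical pair.

**Proof.** Let $(Y,Z,R)$ be a response of largest value. By Proposition 1, for all $\lambda$ and $\mu$,

$$
d^r_x=p\lambda+k\mu+\sum_{i\in Y}(u_i-\lambda)+\sum_{i\in Z}(b_i-\mu)-u^Tx\ \le\ g(x,\lambda,\mu).
$$

Equality holds if the maximum in (1) is attained by its first entry on $Y$, by its second on $Z$, and by its third on $R$. With $\nu=\lambda-\mu$, these conditions read

$$
\max_{R}u\le\lambda\le\min_{Y}u,\qquad
\max_{R}b\le\mu\le\min_{Z}b,\qquad
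\max_{Z}a\le\nu\le\min_{Y}a. \tag{2}
$$

Suppose first that $R\neq\emptyset$, and denote the three ranges in (2) by $[\lambda^-,\lambda^+]$, $[\mu^-,\mu^+]$ and $[\nu^-,\nu^+]$. Take any $i\in Y$, $j\in Z$ and $h\in R$. Together they contribute $u_i+b_j$ to the value, and permuting them among the classes cannot increase this contribution. The five permutations give the following.

| Placed in $Y,Z,R$ | New contribution | Inequality | Consequence |
|---|---|---|---|
| $h,j,i$ | $u_h+b_j$ | $u_h\le u_i$ | $\lambda^-\le\lambda^+$ |
| $i,h,j$ | $u_i+b_h$ | $b_h\le b_j$ | $\mu^-\le\mu^+$ |
| $j,i,h$ | $u_j+b_i$ | $a_j\le a_i$ | $\nu^-\le\nu^+$ |
| $j,h,i$ | $u_j+b_h$ | $b_h+a_j\le u_i$ | $\mu^-+\nu^-\le\lambda^+$ |
| $h,i,j$ | $u_h+b_i$ | $u_h\le b_j+a_i$ | $\lambda^-\le\mu^++\nu^+$ |

The last column follows because $i$, $j$ and $h$ can be chosen independently.

By the first three rows, the three ranges are nonempty. Now treat $\lambda,\mu,\nu$ as independent variables. Start at $(\lambda^+,\mu^-,\nu^-)$ and slide them, one after another, to the opposite ends of their ranges. By the last two rows, $\lambda-\mu-\nu$ is nonnegative at the start and nonpositive at the end, so it vanishes at some moment. At that moment (2) holds with $\nu=\lambda-\mu$. The two variables that are not moving lie at ends of their ranges, so $(\lambda,\mu)$ is critical.

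If $R=\emptyset$, the lower bounds on $\lambda$ and $\mu$ in (2) are absent, and swapping $i$ and $j$ still gives $\max_Z a\le\min_Y a$. Since $a\le u$ and $b\ge0$, the critical pair $\lambda=\min_Y a$, $\mu=0$ satisfies (2). $\square$

## 4 Solvability of the $r$-Restricted Problem

Let $C$ be the set of critical pairs. It does not depend on $x$. Any two of the numbers $\lambda$, $\mu$ and $\lambda-\mu$ determine the pair, so $C$ has $O(n^2)$ elements and can be listed in $O(n^2)$ time. By Theorem 1,

$$
\min_{x\in F}d^r_x=\min_{(\lambda,\mu)\in C}\ \min_{x\in F}\ g(x,\lambda,\mu). \tag{3}
$$

If $(x^*,\lambda^*,\mu^*)$ attains the right-hand side, then $x^*$ solves $r$-RRD, because $d^r_{x^*}\le g(x^*,\lambda^*,\mu^*)$.

For a fixed pair and binary $x$, the function (1) is a constant plus $\sum_{i\in N}\delta_ix_i$, where

$$
\delta_i=\max\{u_i-\lambda,\ w_i-\mu,\ 0\}-\max\{u_i-\lambda,\ -\mu,\ 0\}-u_i .
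$$

The inner minimum in (3) is therefore found in $O(n)$ time by taking $p$ items with smallest $\delta_i$. Doing so for each pair in $C$ and keeping the best outcome proves the main result.

**Theorem 2** (Yaman, Karaşan and Pınar [9, Theorem 3]) For all $0\le p\le n$, all $1\le r\le n$ and arbitrary finite intervals, an optimal solution of $r$-RRD over the uniform matroid, together with its value, can be computed in $O(n^3)$ time.

## 5 Comparison with the Original Formulation

The proof of Theorem 2 is complete. We now relate it to the two theorems from which [9] derives that result. The first is a mixed-integer formulation, which here becomes a by-product.

**Corollary 1** ([9, Theorem 1]) Problem $r$-RRD is equivalent to

$$
\begin{aligned}
\min\quad & p\lambda+r\mu+\sum_{i\in N}\gamma_i-u^Tx\\
\text{s.t.}\quad & \lambda+\gamma_i\ge u_i,\quad \mu+\gamma_i\ge w_ix_i,\quad \gamma_i\ge0\qquad\forall i\in N,\\
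& \mu\ge 0,\quad x\in F .
\end{aligned}\tag{4}
$$

**Proof.** For fixed $x$, $\lambda$ and $\mu\ge0$, minimizing over $\gamma$ gives $g(x,\lambda,\mu)+(r-k)\mu\ge d^r_x$. The pair constructed in the proof of Theorem 1 has $\mu\ge0$. It attains equality, since $r>k$ forces $R=\emptyset$, and then $\mu=0$. $\square$

The second is Theorem 2 of [9], which locates an optimal pair $(\lambda,\mu)$. We obtain it with $W\cup\{0\}$ in place of $W$.

**Corollary 2** Some optimal solution of (4) satisfies at least two of the conditions $\lambda\in U$, $\mu\in W\cup\{0\}$ and $\lambda-\mu\in L$.

**Proof.** Take an optimal $x$ and the pair constructed for it in the proof of Theorem 1. The claim is immediate unless $\lambda-\mu=a_m$ for some $m\in Y\cup Z$ with $x_m=0$. In that case $a_m=u_m$ and $b_m=0$. By (2), either $\lambda\le u_m=\lambda-\mu$ (if $m\in Y$) or $\mu\le b_m=0$ (if $m\in Z$). Since $\mu\ge0$, we get $\mu=0$ and $\lambda=u_m\in U$. $\square$

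**Remark.** The value $0$ cannot be left out, as it is in Theorem 2(a) of the March 2005 version of [9]. Take $p=r=2$ and the intervals $[0,5]$, $[3,5]$, $[0,2]$, $[0,1]$. The solution $x=(1,1,0,0)$ has deviation $2$, and every other solution has deviation at least $5$. For this $x$ the objective of (4) is at least

$$
\mu+\lambda+\max\{2-\lambda,0\}+\max\{1-\lambda,0\}.
$$

Hence every optimal solution of (4) has $\mu=0$ and $1\le\lambda\le2$, whereas $W=\{1,2,5\}$ and $L=\{0,3\}$. The correction adds only $O(n)$ pairs to the enumeration and does not affect the $O(n^3)$ bound.

## 6 Conclusions

We have reproved the $O(n^3)$ solvability of the $r$-restricted robust deviation problem over a uniform matroid without using the theory of linear or integer programming. Swapping two items of a best response shows that three intervals are nonempty. Rotating three items shows that these intervals contain numbers with $\lambda=\mu+\nu$, two of which may be taken at endpoints. This gives at once the exactness of the bound (1) and the quadratic number of pairs to be examined.
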